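# A Short Proof of the Variance Bound for Doubly Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly stochastic gradient averages noisy, possibly correlated, estimates of component gradients over a random minibatch. The main theorem of Kim, Ko, Ma, and Gardner (2024) bounds its variance by a component term, a correlation term, and a subsampling term. Their proof fixes the minibatch and then studies the resulting random conditional variance. We show that this step can be avoided by fixing the noise instead. The theorem then follows from two substitutions into the definition of the effective sample size and one summation of the correlation assumption. We recover the same constants and equality case, and we also treat minibatches with repeated indices.

## 1. Introduction

Many objectives in machine learning are finite sums of expectations,

$$
\underset{x\in\mathcal X\subseteq\mathbb R^d}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n f_i(x),
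\qquad f_i(x)=\mathbb E_{\eta} f_i(x;\eta).
$$

To run stochastic gradient descent (SGD) on such a problem, one draws a minibatch of components and estimates the gradient of each by Monte Carlo. If the components share their Monte Carlo samples, these estimates are correlated.

Kim et al. (2024, Theorem 1) quantified the effect of this correlation with a general variance bound, from which they derive their guarantees for minibatch SGD. Their proof applies the law of total variance given the minibatch. It then needs a lemma on the conditional variance of a sum over a random index set. That lemma introduces two new random variables, the batch sums of the standard deviations and of the variances. Three of their moments are computed, and the result is combined with a separate calculation of the subsampling term.

None of these random quantities is needed. Once the noise is fixed, the component estimates are an ordinary finite population, and the effective sample size already describes how such a population behaves under subsampling. Reversing the order of conditioning is a classical device in survey sampling (see Section 4.1). Our contribution is the short derivation it yields here.

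> **Technical Contributions**
>
> - **Theorem 1:** We prove the general variance bound, with its equality case, directly from the definitions and with no auxiliary lemma.
> - **Propositions 1 and 2:** We treat repeated indices. One coefficient must change if a repeated index reuses its estimate. The bound is unchanged if the correlation assumption holds between all positions of the batch.

## 2. Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. For square-integrable random vectors,

$$
\operatorname{tr}\operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,\,Y-\mathbb EY\rangle,
\qquad
\operatorname{tr}\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2 .
$$

For vectors $v_1,\dots,v_n$ and a nonempty $B\subseteq[n]$, we write $v_B=\frac1{|B|}\sum_{i\in B}v_i$. In particular, $v_{[n]}$ is the full average. We take $n\ge2$, since for $n=1$ both sides of Theorem 1 equal the variance of the single estimator.

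### 2.1. Subsampling Finite Sums

A subsampling strategy $\pi$ is the law of a random set $B$ of $b$ indices. Repeated indices are covered in Section 3.2.

**Definition 1 (Effective Sample Size).** The strategy $\pi$ is unbiased with effective sample size $b_{\rm eff}$ if, for all deterministic vectors $v_1,\dots,v_n$,

$$
\mathbb E v_B=v_{[n]}
\qquad\text{and}\qquad
\operatorname{tr}\mathbb V[v_B]=\frac1{b_{\rm eff}}\cdot\frac1n\sum_{i=1}^n\|v_i-v_{[n]}\|^2 .
$$

This is the property of $\pi$ in Eqs. (3) and (5) of Kim et al. (2024), who apply it both to the component means and to the component standard deviations. It can be checked one coordinate at a time, so the dimension of the vectors is immaterial.

Write $\beta=1/b_{\rm eff}$, with $\beta=0$ for the full batch. Adding $\|v_{[n]}\|^2$ to both sides of the variance formula puts it in the form we use:

$$
\mathbb E\|v_B\|^2=\frac\beta n\sum_{i=1}^n\|v_i\|^2+(1-\beta)\,\|v_{[n]}\|^2. \tag{1}
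$$

### 2.2. Doubly Stochastic Estimators

Let $X_1,\dots,X_n$ be square-integrable random vectors with means $\bar x_i$, and draw $B\sim\pi$ independently of them. The *doubly stochastic estimator* of $\bar x=\frac1n\sum_i\bar x_i$ is $X_B$. Both $X_B$ and the full-batch estimator $X_{[n]}$ have mean $\bar x$. In SGD, $X_i$ is an unbiased estimator $g_i(x)$ of $\nabla f_i(x)$.

| Symbol | Definition | Description |
|---|---|---|
| $\sigma_i^2$ | $\operatorname{tr}\mathbb V[X_i]$ | Variance of component $i$ |
| $s^2$ | $\frac1n\sum_i\sigma_i^2$ | Average variance |
| $\bar\sigma$ | $\frac1n\sum_i\sigma_i$ | Average standard deviation |
| $\tau^2$ | $\frac1n\sum_i\lVert\bar x_i-\bar x\rVert^2$ | Spread of the component means |

## 3. Main Results

### 3.1. General Variance Bound

Dependence is measured as in Assumption 3 of Kim et al. (2024).

**Assumption 1.** For some $\rho\in[0,1]$ and all $i\ne j$,

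$$
\operatorname{tr}\operatorname{Cov}(X_i,X_j)\le\rho\,\sigma_i\sigma_j .
$$

**Theorem 1** (Kim et al., 2024, Theorem 1)**.** *Let $\pi$ be unbiased with effective sample size $b_{\rm eff}$, and let Assumption 1 hold. Then*

$$
\operatorname{tr}\mathbb V[X_B]\;\le\;
\underbrace{\Big(\frac{\rho}{b_{\rm eff}}+\frac{1-\rho}{b}\Big)s^2}_{V_{\rm com}}
+\underbrace{\rho\Big(1-\frac1{b_{\rm eff}}\Big)\bar\sigma^2}_{V_{\rm cor}}
+\underbrace{\frac{\tau^2}{b_{\rm eff}}}_{V_{\rm sub}} .
$$

*If Assumption 1 is an equality for all $i\neq j$, then so is this bound.*

*Proof.* Condition on $X_1,\dots,X_n$, which does not change the law of $B$, and apply (1) to $v_i=X_i-\bar x$. Since $\mathbb E\|X_i-\bar x\|^2=\sigma_i^2+\|\bar x_i-\bar x\|^2$, taking expectations gives

$$
\operatorname{tr}\mathbb V[X_B]=\beta\,(s^2+\tau^2)+(1-\beta)\operatorname{tr}\mathbb V[X_{[n]}]. \tag{2}
$$

Next, apply (1) to the standard basis $e_1,\dots,e_n$ of $\mathbb R^n$. Since $\|e_B\|^2=1/b$,

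$$
\frac1b=\beta+\frac{1-\beta}{n}. \tag{3}
$$

Equivalently, $(1-\beta)(1-\frac1n)=1-\frac1b$, so $1-\beta\ge0$.

Finally, summing Assumption 1 and adding the diagonal terms gives

$$
\operatorname{tr}\mathbb V[X_{[n]}]=\frac1{n^2}\sum_{i,j}\operatorname{tr}\operatorname{Cov}(X_i,X_j)\le\rho\,\bar\sigma^2+\frac{1-\rho}{n}\,s^2. \tag{4}
$$

Insert (4) into (2). The terms in $\bar\sigma^2$ and $\tau^2$ are $V_{\rm cor}$ and $V_{\rm sub}$. By (3), the coefficient of $s^2$ is $\beta+(1-\rho)(\frac1b-\beta)=\rho\beta+\frac{1-\rho}{b}$, which gives $V_{\rm com}$. The only estimate made is (4), and it is an equality whenever Assumption 1 is. ∎

**Remark 1 (The exact variance).** Identity (2) needs no correlation assumption. It expresses the minibatch variance as a convex combination of the variance $s^2+\tau^2$ at batch size one and the variance at full batch. Correlations matter only through the latter, so the averaged inequality (4) can replace Assumption 1.

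**Remark 2 (Converse of the equality case).** The proof shows that the bound exceeds the variance by exactly

$$
\frac{1-\beta}{n^2}\sum_{i\ne j}\big(\rho\,\sigma_i\sigma_j-\operatorname{tr}\operatorname{Cov}(X_i,X_j)\big).
$$

For $b>1$, (3) gives $\beta<1$, so the equality condition in Theorem 1 is also necessary.

**Remark 3 (Monte Carlo averaging).** Averaging $m$ independent copies of the tuple $(X_1,\dots,X_n)$ divides every covariance by $m$ and leaves the means unchanged. The bound becomes $(V_{\rm com}+V_{\rm cor})/m+V_{\rm sub}$.

### 3.2. Minibatches with Repeated Indices

Kim et al. (2024) define a minibatch as an index set, but they also consider independent sampling, where $b_{\rm eff}=b$ and indices can repeat. To cover this and similar strategies, let $B=(I_1,\dots,I_b)$ be a random list and put $v_B=\frac1b\sum_kv_{I_k}$. We keep Definition 1, and hence (1). It now matters what a repeated index returns.

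**Reused Estimates.** Suppose that every occurrence of $i$ returns the same $X_i$.

**Proposition 1.** *In this setting, Theorem 1 and its equality case hold with $1/b$ replaced by $q=\beta+(1-\beta)/n$. In particular, the bound is unchanged when $\rho=1$.*

*Proof.* Equations (2) and (4) are unaffected. Equation (3) becomes $\mathbb E\|e_B\|^2=q$. Since $\|e_B\|\le1$, this again gives $1-\beta\ge0$, and we conclude as before. ∎

**Remark 4.** The replacement cannot be omitted. Take $n=b=2$, independent uniform indices, and independent standard normal $X_1,X_2$, with $\rho=0$. The two indices agree with probability $1/2$, so the variance is $3/4=q$. The unmodified bound would be $1/2$.

**Estimates Indexed by Position.** Alternatively, one can impose the correlation assumption on every two positions of the batch, even when they carry the same index. This is the form in which the lemma of Kim et al. (2024) uses it. For example, it holds with $\rho=0$ when each position draws fresh noise. In this setting we treat the correlated noise as one extra coordinate of a deterministic population.

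**Proposition 2.** *Suppose that, given $B$, the random vectors $Y_1,\dots,Y_b$ have means $\bar x_{I_k}$ and variances $\operatorname{tr}\mathbb V[Y_k\mid B]=\sigma_{I_k}^2$, and that*

$$
\operatorname{tr}\operatorname{Cov}(Y_k,Y_l\mid B)\le\rho\,\sigma_{I_k}\sigma_{I_l}\qquad(k\ne l).
$$

*Then $\operatorname{tr}\mathbb V[\frac1b\sum_kY_k]\le V_{\rm com}+V_{\rm cor}+V_{\rm sub}$, with equality if all the covariance bounds are equalities.*

*Proof.* Put $z_i=(\bar x_i-\bar x,\ \sqrt\rho\,\sigma_i)$. The hypotheses give

$$
\mathbb E\big[\langle Y_k-\bar x,\,Y_l-\bar x\rangle\mid B\big]\le\langle z_{I_k},z_{I_l}\rangle+(1-\rho)\,\sigma_{I_k}^2\,\mathbf 1\{k=l\},
$$

with equality for $k=l$. Average over the $b^2$ pairs $(k,l)$ and over $B$. Unbiasedness of $\pi$, followed by (1) with $z_{[n]}=(0,\sqrt\rho\,\bar\sigma)$, yields

$$
\begin{aligned}
\operatorname{tr}\mathbb V\Big[\frac1b\sum_kY_k\Big]
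&\le\mathbb E\|z_B\|^2+\frac{1-\rho}{b}s^2\\
&=\beta(\tau^2+\rho s^2)+(1-\beta)\rho\,\bar\sigma^2+\frac{1-\rho}{b}s^2 .
\end{aligned}
$$

This is the claimed bound, and the covariance bounds were the only inequalities used. ∎

Taking distinct indices and $Y_k=X_{I_k}$, this argument is also a second complete proof of Theorem 1.

### 3.3. Gradient Variance Conditions for SGD

For completeness, we recall how Theorem 1 gives the bounded variance (BV) and expected residual (ER) conditions used to analyze SGD. The deduction is that of Kim et al. (2024, Theorems 2 and 3), with the hypotheses stated in the form their proof uses.

Let $B$ be as in Theorem 1, and let $x_*$ minimize $F$ over a convex set $\mathcal X$. For $x\in\mathcal X$, put

$$
a=\rho\beta+\frac{1-\rho}b,\qquad c=\rho(1-\beta),\qquad \delta=F(x)-F(x_*).
$$

Applying Theorem 1 to $X_i=g_i(x_*)$ gives the BV condition $\operatorname{tr}\mathbb V[g_B(x_*)]\le as^2+c\bar\sigma^2+\beta\tau^2$. The coefficients are nonnegative, so $\sigma_i$ and $\tau$ may be replaced by upper bounds. The ER condition comes from the increments.

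**Corollary 1.** *Suppose that the increments $X_i=g_i(x)-g_i(x_*)$ satisfy Assumption 1, with $\tau^2\le2\mathcal L_{\rm sub}\delta$ and $\sigma_i^2\le2\mathcal L_i\delta_i$. Here $\mathcal L_i,\delta_i\ge0$ and $\frac1n\sum_i\delta_i\le\delta$. Then*

$$
\operatorname{tr}\mathbb V[g_B(x)-g_B(x_*)]\le2\mathcal L\delta,
\qquad
\mathcal L=a\max_i\mathcal L_i+\frac cn\sum_i\mathcal L_i+\beta\mathcal L_{\rm sub}.
$$

*If every $\delta_i=\delta$, one may take $\mathcal L=\frac an\sum_i\mathcal L_i+c\big(\frac1n\sum_i\sqrt{\mathcal L_i}\big)^2+\beta\mathcal L_{\rm sub}$.*

*Proof.* We have $s^2\le2\delta\max_i\mathcal L_i$, and Cauchy–Schwarz gives $\bar\sigma^2\le2\delta\cdot\frac1n\sum_i\mathcal L_i$. Insert these into Theorem 1. For the second claim, insert $\sigma_i\le\sqrt{2\mathcal L_i\delta}$ directly. ∎

The three variants of the ER assumption in Kim et al. (2024) correspond to the following choices of $\delta_i$:

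- For convex components, take $f_i(x)-f_i(x_*)-\langle\nabla f_i(x_*),x-x_*\rangle$. Its average is at most $\delta$ by first-order optimality.
- Under interpolation, take $f_i(x)-f_i(x_*)$.
- In their variant (B), take $\delta$.

## 4. Discussions

### 4.1. Related Works

The statement of Theorem 1 is due to Kim et al. (2024), and theirs is the only earlier proof of it in this generality that we know. Both proofs sum the covariance bound over pairs. They sum over the random batch, which produces the square of a random sum of standard deviations whose moments must then be found. In (4) the sum runs over $[n]$, so the result is already a number. Proposition 2 is closer to their argument, but it handles the means and standard deviations together through one use of (1).

Exact variance formulas for shared noise are known for particular sampling schemes. Kingma et al. (2015, Section 2.2 and Appendix F) give scalar formulas for uniform sampling with and without replacement. For independent sampling, the shared-perturbation formula of Wen et al. (2018, Section 3.2) is equivalent to (2) with $b_{\rm eff}=b$; they obtain it by conditioning on the batch. Wang et al. (2024) condition on the noise to isolate the full-batch variance of an incremental gradient estimator. We therefore regard (2) as a convenient general form of known formulas.

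The underlying ideas are older in survey sampling. Averaging a design variance over a random population is the idea behind the anticipated variance of Isaki and Fuller (1982). Exchanging the order of the two sources of randomness is known as the reverse approach (Fay, 1991; Shao and Steel, 1999). Correlated measurement errors were studied by Hansen et al. (1961), and the covariance model $\rho\sigma_i\sigma_j$ appears in Chandhok (1982).

### 4.2. Conclusions

The general variance bound follows from the definition of the effective sample size, applied to the noisy estimates themselves, together with a bound on the full-batch variance.

We have not reproved the separate random reshuffling result of Kim et al. (2024). Its proof invokes their conditional variance lemma once, to bound $\mathbb E\operatorname{tr}\mathbb V[g_B(x_*)\mid B]$. That quantity is $\operatorname{tr}\mathbb V[X_B]$ for the centered estimators $X_i=g_i(x_*)-\nabla f_i(x_*)$, so Theorem 1 replaces the lemma there as well.

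## References

Chandhok, P. K. *A Study of the Effects of Measurement Error in Survey Sampling.* PhD thesis, Iowa State University, 1982. https://lib.dr.iastate.edu/rtd/7030/

Fay, R. E. A design-based perspective on missing data variance. In *Proceedings of the Annual Research Conference*, U.S. Bureau of the Census, 1991.

Hansen, M. H., Hurwitz, W. N., and Bershad, M. A. Measurement errors in censuses and surveys. *Bulletin of the International Statistical Institute*, 38:359–374, 1961.

Isaki, C. T. and Fuller, W. A. Survey design under the regression superpopulation model. *Journal of the American Statistical Association*, 77:89–96, 1982.

Kim, K., Ko, J., Ma, Y.-A., and Gardner, J. R. Demystifying SGD with doubly stochastic gradients. In *International Conference on Machine Learning*, 2024. arXiv:2406.00920.

Kingma, D. P., Salimans, T., and Welling, M. Variational dropout and the local reparameterization trick. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1506.02557.

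Shao, J. and Steel, P. Variance estimation for survey data with composite imputation and nonnegligible sampling fractions. *Journal of the American Statistical Association*, 94:254–265, 1999.

Wang, X., Geffner, T., and Domke, J. Joint control variate for faster black-box variational inference. In *International Conference on Artificial Intelligence and Statistics*, 2024. arXiv:2210.07290.

Wen, Y., Vicol, P., Ba, J., Tran, D., and Grosse, R. Flipout: Efficient pseudo-independent weight perturbations on mini-batches. In *International Conference on Learning Representations*, 2018. arXiv:1803.04386.
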